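# Primal Recovery Along a Segment: A Short Proof for Parametric Duals in Everywhere Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In everywhere learning, a predictor must meet a constraint at almost every data point, so the Lagrange multiplier is a function. Boero, Nixon and Ribeiro fit this function within a parametric family and prove that the resulting Lagrangian minimizer is nearly feasible and nearly optimal. We give a short proof of their theorem. We apply strong convexity on the segment joining the learned predictor to an arbitrary competitor, and then average over competitors. This gives one distance estimate, which controls both the constraint violation and the objective. The proof uses no smoothness of the dual function and no auxiliary empirical program. It yields the same feasibility bound and a smaller optimality bound, with failure probability $3\delta$ in place of $4\delta$.

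## 1 Introduction

Dual methods turn a constrained learning problem into a family of unconstrained ones. For a nonconvex model class, however, a good dual value need not come with a feasible predictor. One remedy is to return a random mixture of predictors (Agarwal et al., 2018; Cotter et al., 2019). Another is to use the curvature of the dual function, as Elenter et al. (2024) do for finitely many constraints in expectation.

Boero et al. (2026a) develop a duality-based learning theory for pointwise constraints. Boero et al. (2026b), henceforth BNR, prove primal recovery when the multiplier is itself a learned model. Their proof of this result, their Theorem 1, is the only one we know of. It convexifies the empirical problem, lifts sample multipliers to functions, and shows that the convexified dual has a Lipschitz gradient. It then uses cocoercivity for feasibility, and a projected-gradient estimate and a sensitivity bound for optimality. We show that these steps can be avoided.

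- **(C1)** We derive both recovery guarantees from one inequality on a segment between two predictors.

The inequality is convex in the competitor's risk and constraint values, so it also holds for mixtures of competitors. A bilinear minimax argument supplies a limit of mixtures that is feasible and costs at most the dual value. This limit is fixed before sampling, so almost surely it is feasible on the sample too.

- **(C2)** We obtain slightly stronger conclusions than BNR.

The optimality bound loses its term in $B\mu/L^2$. The feasibility bound no longer needs a Slater point or a topology on the sample space.

The ingredients have precedents. The interpretation of the dual as a randomized or convexified problem is classical (Lasserre, 2001; Lemaréchal and Renaud, 2001). Bounding primal distance by dual suboptimality through strong convexity is standard in convex programming (Beck and Teboulle, 2014; Lu and Johansson, 2015). Lemma 3 is a duality-gap bound of the type given by Chamon et al. (2023), proved here by the familiar device of mixing with a Slater point. Lemma 2 follows the sampling argument of BNR. Our contribution is the averaged segment argument that replaces their analysis of the empirical dual.

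## 2 Everywhere Learning

Let $\mathcal D_0$ and $\mathcal D$ be distributions on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R^d$ is closed and convex. Let $\mathcal H$ be a class of predictors $f:\mathcal X\to\mathcal Y$. The losses satisfy $0\le\ell_0\le B_0$ and $|\ell|\le B$. For $z=(x,y)$ we abbreviate $\ell(f(x),y)$ to $\ell(f,z)$, and likewise for $\ell_0$. As usual, the functions and suprema involved are taken to be measurable. Writing $R(f)=\mathbb E_{\mathcal D_0}[\ell_0(f,z)]$, the primal problem is

$$
P^\star=\inf\{R(f):\ f\in\mathcal H,\ \ \ell(f,z)\le0\ \ \mathcal D\text{-a.e.}\}. \tag{P}
$$

### 2.1 The Statistical Dual

Multipliers are nonnegative integrable functions. The dual function and dual value are

$$
g(\lambda)=\inf_{f\in\mathcal H}\big\{R(f)+\mathbb E_{\mathcal D}[\lambda(z)\ell(f,z)]\big\},
\qquad
D^\star=\sup_{\lambda\in L_1^+(\mathcal D)}g(\lambda). \tag{D}
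$$

## 3 Parametric Empirical Dual Problem

Let $S_0$ and $S=(z_1,\dots,z_N)$ be i.i.d. samples from $\mathcal D_0$ and $\mathcal D$. They need not be independent of each other. Let $\widehat R(f)$ be the average of $\ell_0(f,\cdot)$ over $S_0$. For a function $u$ on $\mathcal Z$, write $u_S=(u(z_n))_{n\le N}$, and set $\ell_S(f)=(\ell(f,z_n))_{n\le N}$. We equip $\mathbb R^N$ with $\langle v,w\rangle_N=\frac1N\sum_n v_nw_n$ and the associated norm $\|\cdot\|_N$. Define

$$
\widehat{\mathcal L}(f,\lambda)=\widehat R(f)+\langle\lambda_S,\ell_S(f)\rangle_N,
\qquad
\widehat g(\lambda)=\inf_{f\in\mathcal H}\widehat{\mathcal L}(f,\lambda).
$$

Given a family $\Lambda_\Phi$ of functions $\mathcal Z\to[0,\Gamma]$, the learner returns

$$
\widehat\lambda\in\operatorname*{arg\,max}_{\lambda\in\Lambda_\Phi}\widehat g(\lambda),
\qquad
\widehat f\in\operatorname*{arg\,min}_{f\in\mathcal H}\widehat{\mathcal L}(f,\widehat\lambda),
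\qquad
\widehat D=\widehat{\mathcal L}(\widehat f,\widehat\lambda).
$$

### 3.1 Assumptions

We number the assumptions as BNR do, and include the conventions that they place in footnotes and appendices.

**Assumption 1 (Sampling rates).** With probability at least $1-\delta$, we have $\sup_{\mathcal H}|R-\widehat R|\le\zeta_0$. The rate for the constraint loss is

$$
\zeta=4\mathfrak R_N+2B\sqrt{\frac{2\log(2/\delta)}N},
\qquad
\mathfrak R_N=\mathbb E\sup_{f\in\mathcal H}|\langle\sigma,\ell_S(f)\rangle_N|,
$$

where $\sigma$ is a vector of independent uniform signs.

**Assumption 2 (Dual approximation).** A multiplier $\lambda^\star$ attains $D^\star$. We set $\nu_\Phi=\inf_{\lambda\in\Lambda_\Phi}\|\lambda-\lambda^\star\|_{L_1(\mathcal D)}$.

**Assumption 3 (Curvature).** For each $y$, the loss $\ell(\cdot,y)$ is convex and $\ell_0(\cdot,y)$ is $\mu$-strongly convex. The curvature controls the constraints: for some seminorm on predictors, which may depend on the samples, $\widehat R$ is $\mu$-strongly convex and $\ell_S$ is $L$-Lipschitz into $\|\cdot\|_N$ on $\operatorname{conv}\mathcal H$.

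**Assumption 4 (Lipschitz continuity).** Both losses are $L$-Lipschitz in the prediction.

**Assumption 5 (Near-convexity).** Each member of the closed convex hull $\overline{\mathcal H}$ of $\mathcal H$ is within uniform distance $\nu_{\mathcal H}$ of a member of $\mathcal H$.

**Assumption 6 (Slater point).** Some $\bar f\in\mathcal H$ and $s>0$ satisfy $\ell(\bar f,z)\le-L\nu_{\mathcal H}-s$ for $\mathcal D$-a.e. $z$.

The formula for $\zeta$ is the one required by Proposition 1 of BNR, on which their proof rests. The last sentence of Assumption 3 spells out their footnote to that assumption, in the form their proof uses. When $S_0=S$, it follows from the pointwise conditions by taking the root-mean-square seminorm on the sample.

BNR do not specify the topology of the closure in Assumption 5. We cover both of the following readings.

- **(a)** The closure is taken in $L_2(\mathcal D_0+\mathcal D)$, in line with the $L_2$ setting of Elenter et al. (2024). For a limit outside $\operatorname{conv}\mathcal H$, Assumption 5 need only hold for one version.
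- **(b)** The closure is uniform, or is omitted altogether. The space $\mathcal Z$ is compact metric, and the functions $\ell(f,\cdot)$, $f\in\mathcal H$, are equicontinuous. This includes the regular setting that BNR give in the footnote to the proof of their Lemma 1.

We use (a) or (b) only to justify strong duality for the convexified statistical problem, which BNR use without proof. Our argument applies equally whenever that duality holds for another reason. Appendix B shows that their theorem can fail if $\zeta$ is an arbitrary uniform-convergence rate, or if compactness is dropped from (b).

### 3.2 Primal recovery

We begin with the point against which $\widehat f$ will be compared. Let

$$
K=\operatorname{conv}\{(R(f),\ell(f,\cdot)):f\in\mathcal H\}.
$$

An element of $K$ records the average risk and average constraint values of a finite mixture of predictors.

**Lemma 1 (A feasible limit of mixtures).** *Under Assumption 2, there is a nonrandom sequence $(r_k,u_k)\in K$ such that $r_k\to r\le D^\star$ and, $\mathcal D$-almost everywhere, $u_k\to u\le0$.*

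*Proof.* See Appendix A.1.

The pair $(r,u)$ need not come from any predictor. What matters is that it inherits closed convex inequalities that hold throughout $\mathcal H$. The next lemma collects the statistical estimates. Set

$$
\Delta_D=B\nu_\Phi+\zeta_0+\Gamma\zeta .
$$

**Lemma 2 (Sampling).** *Under Assumptions 1 and 2, with probability at least $1-3\delta$, the following hold for all $f\in\mathcal H$:*

$$
|R(f)-\widehat R(f)|\le\zeta_0, \tag{1}
$$

$$
\widehat D\ge D^\star-\Delta_D, \tag{2}
$$

$$
\mathbb E_{\mathcal D}\big[[\ell(f,z)]_+\big]\le\frac1N\sum_{n=1}^N[\ell(f,z_n)]_++\zeta. \tag{3}
$$

*Proof.* See Appendix A.2.

The segment argument will place $R(\widehat f)$ near $D^\star$. The Slater point serves only to replace $D^\star$ by $P^\star$.

**Lemma 3 (Duality gap).** *Under Assumptions 2–6, with reading (a) or (b),*

$$
0\le P^\star-D^\star\le L(1+B_0/s)\nu_{\mathcal H}.
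$$

*Proof.* See Appendix A.3.

To state the theorem, put

$$
\eta=L(1+\Gamma)\nu_{\mathcal H},
\qquad
\Delta_R=\sqrt{\frac{2L^2}{\mu}}\Big(\sqrt{\Delta_D+\zeta_0+\eta}+\sqrt\eta\Big).
$$

**Theorem 1 (Statistical primal recovery).** *Under Assumptions 1–5, with probability at least $1-3\delta$,*

$$
\mathbb E_{\mathcal D}\big[[\ell(\widehat f,z)]_+\big]\le\Delta_R+\zeta, \tag{4}
$$

$$
|R(\widehat f)-D^\star|\le\zeta_0+\Delta_D+\Gamma\Delta_R. \tag{5}
$$

*If Assumption 6 also holds, with reading (a) or (b), then on the same event*

$$
|R(\widehat f)-P^\star|\le\zeta_0+\Delta_D+L\Big(1+\frac{B_0}s\Big)\nu_{\mathcal H}+\Gamma\Delta_R. \tag{6}
$$

*Proof.* See Appendix A.4.

Theorem 1 contains Theorem 1 of BNR, which is stated with probability $1-4\delta$. The right side of (4) is exactly their $\Delta_F$. Their $\Delta_O$ is the right side of (6) with $\Gamma\Delta_R$ replaced by the larger quantity $(\Gamma+B\mu/L^2)(\Delta_R+\zeta)$. Moreover, (4) and (5) use Assumption 5 only for convex combinations of two predictors.

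## Appendix

Appendix A proves the three lemmas and the theorem. Appendix B gives two examples concerning the hypotheses and is not needed for the proofs.

## A Theoretical Results

Besides basic facts about weak convergence in Hilbert space, we use two standard results.

**Minimax** (Sion, 1958). Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $F:X\times Y\to\mathbb R$ is affine and continuous in each variable separately, then $\min_X\sup_YF=\sup_Y\min_XF$.

**Rademacher bound with contraction** (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5 and Lemma 26.9). Fix $\psi$ such that each $\psi(z,\cdot)$ is $c$-Lipschitz and vanishes at $0$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies

$$
\mathbb E_{\mathcal D}[\psi(z,\ell(f,z))]-\frac1N\sum_{n=1}^N\psi(z_n,\ell(f,z_n))
\le c\Big(2\mathfrak R_N+B\sqrt{\tfrac{2\log(2/\delta)}N}\Big)\le c\,\zeta. \tag{7}
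$$

### A.1 Proof of Lemma 1

The closure $\overline K$ of $K$ in the Hilbert space $\mathbb R\times L_2(\mathcal D)$ is bounded and convex, hence weakly compact. The minimax theorem gives

$$
\min_{(r,u)\in\overline K}\ \sup_{\lambda\in L_2^+(\mathcal D)}\big\{r+\mathbb E_{\mathcal D}[\lambda u]\big\}
=\sup_{\lambda\in L_2^+(\mathcal D)}g(\lambda)\le D^\star<\infty .
$$

The inner supremum equals $r$ if $u\le0$ a.e., and is infinite otherwise. A minimizer therefore has $r\le D^\star$ and $u\le0$ a.e. Approximate it in norm by elements of $K$, and pass to an a.e. convergent subsequence. ∎

### A.2 Proof of Lemma 2

For each $j\ge1$, fix $\lambda_j\in\Lambda_\Phi$ with $\|\lambda_j-\lambda^\star\|_{L_1}\le\nu_\Phi+1/j$. Apply Assumption 1, and apply (7) with $\psi(z,t)=\lambda_j(z)t$. With probability at least $1-2\delta$, inequality (1) holds and

$$
\widehat D\ge\widehat g(\lambda_j)\ge g(\lambda_j)-\zeta_0-\Gamma\zeta\ge D^\star-\Delta_D-B/j .
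$$

The last step uses that $g$ is $B$-Lipschitz on $L_1^+$. The events "(1) holds and $\widehat D\ge D^\star-\Delta_D-B/j$" decrease with $j$. Hence (1) and (2) hold together with probability at least $1-2\delta$. Finally, (3) is (7) with $\psi(z,t)=[t]_+$, and it fails with probability at most $\delta$. ∎

### A.3 Proof of Lemma 3

Every feasible $f\in\mathcal H$ has $g(\lambda^\star)\le R(f)$, so $D^\star\le P^\star$.

**A nearly feasible predictor.** Fix $\rho\in(0,s)$. We first find $h\in\overline{\mathcal H}$ with

$$
R(h)\le D^\star+\rho,\qquad \ell(h,z)\le\rho\quad\mathcal D\text{-a.e.} \tag{8}
$$

Let $h_k\in\operatorname{conv}\mathcal H$ be the mean predictor of the mixture defining $(r_k,u_k)$ in Lemma 1. By convexity, $R(h_k)\le r_k$ and $\ell(h_k,\cdot)\le u_k$.

In case (a), $\mathcal Y$ is bounded, because it carries a bounded strongly convex function. So a subsequence of $(h_k)$ converges weakly to some $h\in\overline{\mathcal H}$. The functionals $R$ and $f\mapsto\mathbb E_{\mathcal D}[[\ell(f,z)]_+]$ are convex and continuous, hence weakly lower semicontinuous. Their values at $h$ are thus at most $D^\star$ and $0$, which gives (8).

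In case (b), the functions $[u_k]_+$ are equicontinuous and tend to zero on a dense subset of the compact support of $\mathcal D$. They therefore tend to zero uniformly on the support, and $h=h_k$ satisfies (8) for large $k$.

**Restoring feasibility.** Put $a=(L\nu_{\mathcal H}+\rho)/(L\nu_{\mathcal H}+s)\in(0,1)$. The predictor $(1-a)h+a\bar f$ has risk at most $D^\star+\rho+aB_0$. Its constraint loss is a.e. at most $\rho-a(L\nu_{\mathcal H}+s)=-L\nu_{\mathcal H}$. Replacing it by its approximation in $\mathcal H$ raises each loss by at most $L\nu_{\mathcal H}$. That approximation is therefore feasible, and

$$
P^\star\le D^\star+\rho+aB_0+L\nu_{\mathcal H}.
$$

Let $\rho\to0$. ∎

### A.4 Proof of Theorem 1

Take $(r_k,u_k)$ and $(r,u)$ from Lemma 1. They are nonrandom, so almost surely $u_k(z_n)\to u(z_n)\le0$ for every $n$. We work on the intersection of this event with the event of Lemma 2. Write $w=\ell_S(\widehat f)$, and define the affine function

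$$
e(p,v)=p+\zeta_0+\langle\widehat\lambda_S,v\rangle_N-\widehat D,
\qquad (p,v)\in\mathbb R\times\mathbb R^N .
$$

**The segment inequality.** Let $f\in\mathcal H$ and $(p,v)=(R(f),\ell_S(f))$. By (1) and the minimality of $\widehat f$,

$$
0\le\widehat{\mathcal L}(f,\widehat\lambda)-\widehat D\le e(p,v).
$$

For $t\in(0,1)$, the predictor $f_t=(1-t)\widehat f+tf$ is within $\nu_{\mathcal H}$ of a member of $\mathcal H$. Passing to that member changes $\widehat{\mathcal L}(\cdot,\widehat\lambda)$ by at most $\eta$. This gives the first inequality below, and Assumption 3 gives the second:

$$
\widehat D-\eta\le\widehat{\mathcal L}(f_t,\widehat\lambda)
\le\widehat D+t\,e(p,v)-\frac{\mu}{2L^2}\,t(1-t)\|v-w\|_N^2 .
$$

Consequently,

$$
e(p,v)\ge0,
\qquad
\frac{\mu}{2L^2}\,t(1-t)\|v-w\|_N^2\le\eta+t\,e(p,v)\quad\text{for all }t\in(0,1). \tag{9}
$$

**Averaging.** The pairs $(p,v)$ satisfying (9) form a closed convex set. This set contains $(R(f),\ell_S(f))$ for all $f\in\mathcal H$. It therefore contains every $(r_k,(u_k)_S)$, and also their limit $(r,u_S)$. From $r\le D^\star$, $u_S\le0$ and (2), we get $e(r,u_S)\le\Delta_D+\zeta_0$. Dividing the second inequality of (9) by $t(1-t)$ now gives

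$$
\frac{\mu}{2L^2}\|u_S-w\|_N^2\le\frac\eta t+\frac{\Delta_D+\zeta_0+\eta}{1-t}.
$$

For $\alpha,\beta\ge0$, the infimum of $\alpha/t+\beta/(1-t)$ over $t\in(0,1)$ is $(\sqrt\alpha+\sqrt\beta)^2$. Together with Cauchy–Schwarz, this yields

$$
\frac1N\sum_{n=1}^N|w_n-u(z_n)|\le\|w-u_S\|_N\le\Delta_R. \tag{10}
$$

**Feasibility.** Since $u(z_n)\le0$, we have $[w_n]_+\le|w_n-u(z_n)|$. Thus (3) and (10) give (4).

**Optimality.** Let $m=\widehat D-\langle\widehat\lambda_S,u_S\rangle_N$. Using in turn (2), $u_S\le0$ and $e(r,u_S)\ge0$,

$$
D^\star-\Delta_D\le\widehat D\le m\le r+\zeta_0\le D^\star+\Delta_D .
$$

By (10), the empirical risk $\widehat R(\widehat f)=\widehat D-\langle\widehat\lambda_S,w\rangle_N$ is within $\Gamma\Delta_R$ of $m$. By (1), it is within $\zeta_0$ of $R(\widehat f)$. This proves (5), and Lemma 3 then gives (6). ∎

## B Examples Concerning the Hypotheses

### B.1 An arbitrary uniform-convergence rate does not suffice

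Take constant predictors $\theta\in[-1,1]$, with $\ell_0=(\theta-1)^2/2$ and $\ell=\theta$. Let $\lambda^\star$ equal $0$ or $2$, each with probability $1/2$. It is optimal because $g(\lambda^\star)=1/2=P^\star$. Put $\Lambda_\Phi=\{\lambda^\star\}$.

The losses do not depend on $z$, so plain uniform convergence holds with $\zeta_0=\zeta=0$. Since $\nu_\Phi=\nu_{\mathcal H}=0$, these rates would give $\Delta_F=0$. Yet the learner returns $\widehat\theta=1-\frac1N\sum_n\lambda^\star(z_n)$, which is infeasible with probability $1/2$ when $N$ is odd.

### B.2 Compactness cannot be dropped from (b)

Igwe et al. (2026) note that a Slater point does not by itself give strong duality over integrable multipliers. The following example shows that BNR's optimality bound can fail for this reason, even when (P), (D) and every Lagrangian minimum over $\mathcal H$ are attained.

Give $T=\{0,1\}^{\mathbb N}$ the fair-coin measure. Let $\mathcal X$ be the countable family of clopen sets $U\subset T$ of measure $1/2$, with the discrete metric. Let $\mathcal D_0=\mathcal D$ charge every $U$, and take $S_0=S$. Predictions are pairs $(a,b)\in[0,2]\times[-1,1]$. For $0<\mu<1/10$, the losses ignore the label and are

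$$
\ell=b,\qquad \ell_0=a+\tfrac\mu2(a^2+b^2).
$$

Let $E$ consist of $\bar f\equiv(1,-1)$ and the predictors $f_\tau(U)=(0,\,2\cdot\mathbf 1_U(\tau)-1)$ for $\tau\in T$. Let $C$ be its uniformly closed convex hull. Fix $\tau_0\in T$, and set

$$
f^\circ=\tfrac12(\bar f+f_{\tau_0})+(\mu,0),
\qquad
\mathcal H=E\cup\{f^\circ\}\cup\big(C+(2\mu,0)\big).
$$

Assumptions 3–6 hold for the uniform closure, with $L=2$, $\nu_{\mathcal H}=2\mu$ and $s=1/2$. The losses are uniformly Lipschitz in $z$. The sampling rates tend to zero because $\mathcal X$ is countable.

On $E$, the quadratic part of $\ell_0$ is at most $\mu$, while the shifts add at least $\mu$ to its linear part. Every Lagrangian therefore attains its minimum on $E$, by compactness of $T$. Averaging over $\tau$ gives $g(\lambda)\le\mu/2=g(0)$. We may thus take $\lambda^\star=0$, $\Lambda_\Phi=\{0\}$ and $\Gamma=0$, and then $R(\widehat f)=\mu/2$.

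Every finite subset of $T$ lies in some $U$. Hence each $(a,b)\in C$, whose first coordinate is constant, satisfies $\sup_Ub(U)=1-2a$. Feasible members of $C+(2\mu,0)$ therefore have risk at least $1/2+2\mu$, and $P^\star=R(f^\circ)\ge1/2$. The objective error is at least $(1-\mu)/2$, whereas the limit of $\Delta_O$ as $N\to\infty$ is $O(\mu)$. The bound fails for small $\mu$ and large $N$.
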